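# Observability beyond the Path Condition: A PSPACE-Complete Calculus for Positive Discrete Models with Parallel Two-Covariate Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Spirtes, Glymour, Scheines, Meek, Fienberg and Slate give a graphical condition that is sufficient and "almost necessary" for a law to be observable with concomitants. We determine exactly what "almost" leaves out, for strictly positive discrete models in which treatment and outcome are confounded along $k$ disjoint paths of two covariates each. Observability with some sets of concomitants can force observability with another, although all of the sets violate the graphical condition. This happens exactly when a game of cutting and restoring paths can be won. Deciding whether such an inference is valid is PSPACE-complete, even when all variables are binary, and no system of valid rules with boundedly many premises is complete. When the number of values is unrestricted, these results also hold under Faithfulness for observability at a single treatment value. For observability at all values under Faithfulness we give a simpler characterization. If the covariate distribution may have zeros, the inference problem for these diagrams is solvable in polynomial time.

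---

An investigator who wants to predict the effect of a treatment often has two kinds of knowledge. One is a causal diagram. The other is a list of stratifications within which treated units are known to be representative of all units, perhaps because a survey has been compared with an experiment. The variables available in a new study may not match any stratification on the list. What then follows from the list and the diagram together?

Following Rubin (1977), Pratt and Schlaifer (1988) call the law relating $Y$ to $X$ *observable with concomitant* $Z$ if seeing $X=x$ and forcing $X=x$ give the same distribution of $Y$ conditional on $Z$. Spirtes et al. (n.d., Theorem 3) derive a sufficient condition from the Markov and Manipulation Conditions and positivity: no path into $X$ d-connects $X$ and $Y$ given $Z$. We call this the *path condition*. They describe it as almost necessary, since the exceptions require special constraints on the probabilities.

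Later work has settled what follows from a diagram alone. Shpitser, VanderWeele and Robins (2010) characterize the covariate sets that are valid for adjustment in every model of a diagram. Pearl and Paz (2010) characterize the pairs of pre-treatment sets that always give the same adjusted estimand. Neither result characterizes what follows when we also assume observability with sets that the diagram does not certify.

Such assumptions can be written as conditional independence statements. General inference among those statements has no finite axiomatization (Studený, 1992) and is undecidable (Kühne and Yashfe, 2022; Li, 2023). But the undecidability proofs use deterministic relations, which positivity excludes, and statements about many different pairs of variables. Our assumptions all concern one treatment and one outcome.

We aim, first, to describe all the exceptions to the path condition in one simple family of diagrams. We then show that any extension of the condition that takes complete account of observability assumptions must solve a PSPACE-hard problem.

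## 2. Two Examples

Let $G_k$ be the diagram consisting of the edge $X\to Y$ and the $k$ paths

$$X\leftarrow W_i\to V_i\to Y,\qquad i=1,\dots,k.$$

We refer to these paths by their indices, and call the $W_i$ and $V_i$ *covariates*.

```
      W1 ---> V1
     /          \
    v            v
    X ---------> Y
    ^            ^
     \          /
      W2 ---> V2
```

Figure 1

Figure 1 shows $G_2$. Suppose all probabilities are positive, and the law is observable with $\{W_2\}$ and also with $\{W_1,V_1\}$. Each set leaves a path open. Nevertheless the law must then be observable with no concomitant at all.

To see why, imagine *cutting* path $i$ by making $W_i$ and $V_i$ independent while keeping their marginal distributions. The first assumption implies that cutting path 1 leaves the confounding unchanged, provided path 2 is intact. The second implies that cutting path 2 leaves it unchanged at every pair of values of $W_1$ and $V_1$, and so also after path 1 has been cut. With both paths cut there is no confounding, so there was none at the start.

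For a second example, let each pair $(W_i,V_i)$ have the following distribution.

Table 1

| | $V_i=1$ | $V_i=-1$ |
|---|---|---|
| $W_i=1$ | 2/9 | 1/9 |
| $W_i=0$ | 1/9 | 5/9 |

Let $X$ and $Y$ take the values 0 and 1, with

$$P(X=1\mid w)=\frac{1+2w_1\cdots w_k}{4},\qquad P(Y=1\mid x,v)=\frac{2+x+v_1\cdots v_k}{5}.$$

Here $E[W_iV_i]=1/9$, while $E[W_i]E[V_i]=-1/9$. If $Z$ leaves $m$ paths open, the covariance of the two displayed probabilities given $Z$ is $(1/9)^m-(-1/9)^m$ times a factor that is nonzero in some stratum. By criterion (1) below, the law is observable with $Z$ exactly when $Z$ leaves an *even number* of paths open.

So observability assumptions can have consequences, and they can hold without any single path being inactive. We need an account that covers both facts.

## 3. Models and Observability

All variables take finitely many values. Write $W=(W_1,\dots,W_k)$ and $V=(V_1,\dots,V_k)$. A *model* on $G_k$ satisfies the following two conditions.

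**Markov Condition:** The joint distribution is $\prod_i p_i(w_i,v_i)\,P(x\mid w)\,P(y\mid x,v)$.

**Manipulation Condition:** Forcing $X=x$ gives $P_x(w,v,y)=\prod_i p_i(w_i,v_i)\,P(y\mid x,v)$.

A model is *positive* if all its joint probabilities are positive. It is *faithful* if every conditional independence in its joint distribution corresponds to a d-separation in $G_k$.

Let $Z$ be a set of covariates. The law is *observable at $x$ with $Z$* if $P(y\mid x,z)=P_x(y\mid z)$ for all $y$ and $z$. It is *observable with $Z$* if this holds at every $x$. The first notion is what one needs to predict the result of a single policy, such as treating everyone.

Put $f(w)=P(x\mid w)$ and $g(v)=P(y\mid x,v)$. Then $P(y\mid x,z)=E[fg\mid z]/E[f\mid z]$ and $P_x(y\mid z)=E[g\mid z]$. So the law is observable at $x$ with $Z$ if and only if

$$\operatorname{Cov}\big(f(W),g(V)\mid Z=z\big)=0\quad\text{for all } y,z. \tag{1}$$

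For binary $X$ this is the counterfactual condition that $X$ be independent, given $Z$, of the outcome that treatment $x$ would produce.

Path $i$ is *open*, *blocked once* or *blocked twice* by $Z$ according as $Z$ contains neither, one or both of $W_i,V_i$. Let $S(Z)$ be the set of open paths. The path condition says that $S(Z)=\emptyset$.

## 4. Cutting and Restoring Paths

Let $\mathcal F$ be a family of sets of covariates, the premises, and let $T$ be a further set. The *game for $T$* is played on the paths in $S(T)$. A position is a subset $J\subseteq S(T)$. Its members are *intact*, and the other paths in $S(T)$ are *cut*.

**Rule of the Game:** Choose $Z\in\mathcal F$ with $Z\supseteq T$, such that every path in $S(T)$ that $Z$ blocks once is intact. If the paths in $S(Z)$ are all intact, they may all be cut. If they are all cut, they may all be restored.

Paths blocked twice by $Z$ impose no restriction, and every move can be reversed. Write $\mathcal F\vdash T$ if some sequence of moves leads from $S(T)$ to $\emptyset$. The path condition is the case in which no move is needed.

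**Theorem 1:** The following are equivalent.

(a) $\mathcal F\vdash T$.

(b) In every positive model on $G_k$, if the law is observable with every member of $\mathcal F$, then it is observable with $T$.

(c) In every positive faithful model on $G_k$ and for every $x$, if the law is observable at $x$ with every member of $\mathcal F$, then it is observable at $x$ with $T$.

When (b) fails, there is a counterexample with binary $X$ and $Y$ and at most three values for each covariate. Binary covariates suffice if no member of $\mathcal F$ contains a $V_i$ without $W_i$.

The proof is in the Appendix. Its sufficiency part is a reweighting argument of the kind that underlies the constraints of Verma and Pearl (1990).

The first example of section 2 is the play $\{1,2\},\{2\},\emptyset$. If the premise $\{W_1,V_1\}$ is replaced by $\{W_1\}$, each path can be cut only while the other is intact, and the inference fails. In the second example every move changes an even number of paths, so an odd number of paths can never all be cut.

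The game also tells us which patterns of observability can occur. Call $\mathcal F$ *closed* if $\mathcal F\vdash T$ implies $T\in\mathcal F$.

**Theorem 2:** Let $\mathcal F$ be a family of sets of covariates of $G_k$.

(i) There is a positive model in which the law is observable with exactly the members of $\mathcal F$ if and only if $\mathcal F$ is closed.

(ii) There is a positive faithful model in which the law is observable at $x=1$ with exactly the members of $\mathcal F$ if and only if $\mathcal F$ is closed.

(iii) There is a positive faithful model in which the law is observable with exactly the members of $\mathcal F$ if and only if $\mathcal F$ contains every set satisfying the path condition, and none of its other members blocks a path twice.

In each case $X$ and $Y$ can be taken to be binary.

This proof is also in the Appendix. Part (iii) says how much of the word "almost" Faithfulness removes in these diagrams. It makes the path condition necessary for sets that block some path twice. There remain $3^k-2^k$ sets that violate the condition, and any selection of them can be the exceptions. By part (ii), Faithfulness removes nothing when only one policy is at issue.

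## 5. Limits on Extending the Path Condition

Each kind of knowledge is easy to use by itself. A diagram alone calls for a test of d-separation. Observability assumptions alone, with no diagram, imply no further observability statement. Indeed, if only $W_1,\dots,W_{k-1}$ are measured, Theorem 2(iii) realizes every family of subsets of the measured covariates. The difficulty comes from combining the two.

### 5.1 Complexity

In the next theorem each set of covariates is given as a string of $2k$ bits.

**Theorem 3:** Given $\mathcal F$ and $T$, deciding whether the equivalent statements of Theorem 1 hold is PSPACE-complete, even for $T=\emptyset$. Deciding statement (b) for positive models in which every variable is binary is PSPACE-complete on the instances with $T=\emptyset$ in which no premise contains a $V_i$ without $W_i$.

Proof. A position takes $k$ bits and a move can be checked in polynomial time. So the game can be decided in nondeterministic polynomial space, and hence in PSPACE (Savitch, 1970).

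For hardness we use the following result (Kamiński, Medvedev and Milanič, 2012, building on Hearn and Demaine, 2005, and Ito et al., 2011). Given an undirected graph and two independent sets of equal size, it is PSPACE-complete to decide whether one can be turned into the other by exchanging one vertex at a time, with the set independent after every exchange. By complementation the same holds for vertex covers.

Let the graph have vertex set $U$, and let $I_0,I_1$ be vertex covers of size $n$. Write $N(u)$ for the neighbors of $u$. Take one path for each vertex and three further paths $h,d,e$. Let $T=\emptyset$ and use the premises in Table 2. A path blocked once is blocked at its $W$ variable, and every path not listed is blocked twice.

Table 2

| Premise | Open | Blocked once |
|---|---|---|
| $Z_u$, for $u\in U$ | $\{u,h\}$ | $N(u)\cup\{e\}$ |
| $Z_{\rm start}$ | $(U\setminus I_0)\cup\{h,d\}$ | $\{e\}$ |
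| $Z_{\rm end}$ | $I_1\cup\{e\}$ | none |

Consider first the moves of the $Z_u$ from a position $I\cup\{e\}$, where $I$ is a vertex cover. Because they all involve $h$, they alternately restore a vertex and cut a vertex. Restoring a vertex missing from a cover is always permitted, since its neighbors are in the cover. Cutting a vertex is permitted exactly when a cover remains. So pairs of these moves perform exactly the exchanges between vertex covers.

If $I_0$ can be turned into $I_1$, we therefore win by using $Z_{\rm start}$ to reach $I_0\cup\{e\}$, making the exchanges, and finishing with $Z_{\rm end}$.

Conversely, take a winning play that repeats no position. When $e$ is cut, the only possible move is that of $Z_{\rm end}$, so such a position has at most one neighbor. Hence $Z_{\rm end}$ is used only in the last move, which starts from $I_1\cup\{e\}$. All other moves preserve

$$|J\cap U|-\mathbf 1[h\in J]-(|U|-n-1)\,\mathbf 1[d\in J],$$

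whose initial value is $n$. The larger of the two positions in a $Z_{\rm start}$ move contains $h,d,e$. By the invariant it also contains all of $U$, so it is the initial position. Since $d$ must be cut, $Z_{\rm start}$ is used in the first move, and it is never used again. The intervening moves turn $I_0$ into $I_1$ by exchanges.

No premise contains a $V_i$ without $W_i$, so the claim about binary variables follows from the last sentence of Theorem 1. Q.E.D.

There is a consequence outside causal inference. If the edge $X\to Y$ is deleted, (1) for all $x$ says that $X$ and $Y$ are independent given $Z$. The counterexamples constructed for Theorem 1(b) make no use of that edge, and the Markov Condition is a list of $2k+2$ independence statements. So implication among conditional independence statements is PSPACE-hard for strictly positive discrete distributions, and also for strictly positive binary ones.

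### 5.2 The Number of Premises

One might hope to supplement the path condition with a few short rules like the one in section 2. Call a rule "from $Z_1,\dots,Z_r$ infer $T$" *valid* if it satisfies the statements of Theorem 1. The next bound needs no assumption from complexity theory. Its proof follows the pattern of Studený (1992).

**Theorem 4:** For each $n\ge2$ there is a valid rule on $G_{2n+3}$ with $2n+1$ premises that cannot be derived by any sequence of valid rules on that diagram with at most $2n$ premises each.

Proof. Name the paths $h,s,s',c_1,\dots,c_n,u_1,\dots,u_n$, and put

$$S_0=\{h,s,c_1,u_1,\dots,u_n\},\qquad S_{2n}=\{h,s',c_n,u_1,\dots,u_n\},$$

$$S_{2j-1}=\{h,c_j,u_j\}\quad(1\le j\le n),\qquad S_{2j}=\{h,c_j,c_{j+1}\}\quad(1\le j<n).$$

Let $Z_r$ leave $S_r$ open and block every other path twice. Cut $S_0$, restore $S_1$, cut $S_2$, and so on. After $S_{2j-1}$ is restored, the cut paths are $s$, $c_1,\dots,c_{j-1}$ and $u_{j+1},\dots,u_n$. Each move is thus permitted, and the final move leaves every path cut. So $\{Z_0,\dots,Z_{2n}\}\vdash\emptyset$.

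We claim that whatever follows from a proper subfamily follows from a single $Z_r$. Take a winning play for a set $T$ with $S(T)\neq\emptyset$. Then $S(T)$ is the union of the $S_r$ that the play uses. Let $m_r$ be the number of times $S_r$ is cut minus the number of times it is restored. For each path $i$,

$$\sum_{r:\,i\in S_r}m_r=\mathbf 1[i\in S(T)].$$

Path $h$ gives $\sum_r m_r=1$. Paths $s$ and $s'$ show that each of $m_0,m_{2n}$ is 1 if the corresponding premise is used and 0 otherwise. Summing over all paths gives $|S(T)|=3+n(m_0+m_{2n})$.

If at most one of $Z_0,Z_{2n}$ is used, $S(T)$ therefore has the same size as some $S_r$ that is used. It then equals that set, and $Z_r$ alone wins the game. If both are used, the paths $u_j$ give $m_{2j-1}=-1$ for all $j$. The paths $c_j$ then give $m_{2j}=1$ for all $j$, so every premise is used. This proves the claim.

Let $\mathcal H$ consist of the sets that follow from a single $Z_r$. Any $2n$ members of $\mathcal H$ follow from a proper subfamily. By Theorem 1 so do their consequences, which by the claim lie in $\mathcal H$. Thus valid rules with at most $2n$ premises never lead out of $\mathcal H$. But $\emptyset\notin\mathcal H$, since no $S_r$ contains every path. Q.E.D.

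### 5.3 Positivity

Suppose the distributions $p_i$ may have zeros. We still require $P(x\mid w)>0$, and define observability on the strata of positive probability.

**Theorem 5:** In this larger class of models on $G_k$, observability with every member of $\mathcal F$ implies observability with $T$ if and only if $S(T)=\emptyset$, or some $Z\in\mathcal F$ has $Z\supseteq T$ and $S(Z)=S(T)$.

The proof is in the Appendix. The condition can be checked in polynomial time. When $V_i$ may be an exact copy of $W_i$, blocking a path twice need say no more than blocking it once. Positivity excludes this possibility, and so it is the source of the hardness in Theorem 3.

## 6. Conclusion

For positive discrete models on $G_k$, the path condition is the case with no moves of a game that describes all the exceptions to it. The lower bounds of Theorems 3 and 4 apply to any method for general diagrams that covers these models. They hold under the assumptions from which Spirtes et al. derive the path condition, and under Faithfulness as well when a single treatment value is at issue.

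We claim no hardness result when Faithfulness is combined with observability at all treatment values. Theorem 2(iii) shows that case to be simple on $G_k$. Our characterizations are also confined to these diagrams. We do not know whether inference among observability assumptions is decidable for positive models on arbitrary diagrams.

## References

Hearn, R. and Demaine, E. 2005. PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation. Theoretical Computer Science 343, 72-96.

Ito, T., Demaine, E., Harvey, N., Papadimitriou, C., Sideri, M., Uehara, R. and Uno, Y. 2011. On the complexity of reconfiguration problems. Theoretical Computer Science 412, 1054-1065.

Kamiński, M., Medvedev, P. and Milanič, M. 2012. Complexity of independent set reconfigurability problems. Theoretical Computer Science 439, 9-15.

Kühne, L. and Yashfe, G. 2022. On entropic and almost multilinear representability of matroids. arXiv:2206.03465.

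Li, C. T. 2023. Undecidability of network coding, conditional information inequalities, and conditional independence implication. IEEE Transactions on Information Theory 69, 3493-3510.

Meek, C. 1995. Strong completeness and faithfulness in Bayesian networks. Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence, 411-418.

Pearl, J. and Paz, A. 2010. Confounding equivalence in causal inference. Proceedings of the 26th Conference on Uncertainty in Artificial Intelligence. arXiv:1203.3505.

Pratt, J. and Schlaifer, R. 1988. On the interpretation and observation of laws. Journal of Econometrics 39, 23-52.

Rubin, D. 1977. Assignment to treatment group on the basis of a covariate. Journal of Educational Statistics 2, 1-26.

Savitch, W. 1970. Relationships between nondeterministic and deterministic tape complexities. Journal of Computer and System Sciences 4, 177-192.

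Shpitser, I., VanderWeele, T. and Robins, J. 2010. On the validity of covariate adjustment for estimating causal effects. Proceedings of the 26th Conference on Uncertainty in Artificial Intelligence. arXiv:1203.3515.

Spirtes, P., Glymour, C., Scheines, R., Meek, C., Fienberg, S. and Slate, E. n.d. Prediction and experimental design with graphical causal models. Manuscript, Carnegie Mellon University.

Studený, M. 1992. Conditional independence relations have no finite complete characterization. Transactions of the 11th Prague Conference, vol. B, 377-396.

Verma, T. and Pearl, J. 1990. Equivalence and synthesis of causal models. Proceedings of the 6th Conference on Uncertainty in Artificial Intelligence.

## Appendix

Throughout, the pairs $(W_i,V_i)$ are independent with distributions $p_i$, and $f(W)$ and $g(V)$ are arbitrary real functions. Let $p_i^*$ be the product of the two marginals of $p_i$. For a value $z$ of $Z$ with positive probability and for $i\notin S(Z)$, let $q_i^z$ be the distribution of $(W_i,V_i)$ given $z$. It depends only on the coordinates of $z$ on path $i$. For a signed measure $Q$, write $\langle Q\rangle=\sum_{w,v}f(w)g(v)Q(w,v)$.

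**Lemma 1:**

$$\operatorname{Cov}(f,g\mid z)=\Big\langle\Big(\bigotimes_{i\in S(Z)}p_i-\bigotimes_{i\in S(Z)}p_i^*\Big)\otimes\bigotimes_{i\notin S(Z)}q_i^z\Big\rangle .$$

Proof. The pairs remain independent given $z$, so the first term is $E[fg\mid z]$. We obtain $E[f\mid z]E[g\mid z]$ by replacing the conditional distribution of each pair by the product of its marginals. This leaves $q_i^z$ unchanged, because one coordinate is constant under it. Q.E.D.

**Lemma 2:** Suppose the $p_i$ are positive and $\operatorname{Cov}(f,g\mid Z)$ vanishes identically for each $Z\in\mathcal F$. If $\mathcal F\vdash T$, then $\operatorname{Cov}(f,g\mid T)$ vanishes identically.

Proof. Fix a value $t$ of $T$. For a position $J$, let $Q_J$ be the product measure whose $i$th factor is $p_i$ for $i\in J$, $p_i^*$ for $i\in S(T)\setminus J$, and $q_i^t$ for $i\notin S(T)$. By Lemma 1,

$$\operatorname{Cov}(f,g\mid t)=\langle Q_{S(T)}\rangle-\langle Q_\emptyset\rangle .$$

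It suffices to show that no move changes $\langle Q_J\rangle$.

Let $Z$ permit a move between $J$ and $J\setminus S(Z)$. For $i\notin S(Z)$ the two measures have a common $i$th factor $r_i$. In each of the three possible cases, $r_i$ is a mixture of the distributions $q_i^z$:

- If $Z$ blocks $i$ twice, positivity ensures that the $q_i^z$ include every point mass.
- If $Z$ blocks $i$ once and $i\in S(T)$, then $i$ is intact. So $r_i=p_i$, which is a mixture of its conditional distributions.
- If $Z$ blocks $i$ once and $i\notin S(T)$, then $Z$ and $T$ contain the same variable on that path, because $Z\supseteq T$. So $r_i$ is one of the $q_i^z$.

The values of $Z$ on different paths can be combined freely. By Lemma 1, $\langle Q_J\rangle-\langle Q_{J\setminus S(Z)}\rangle$ is therefore an average of the numbers $\operatorname{Cov}(f,g\mid z)$, all of which are zero. Q.E.D.

For the converse we need a distribution $p$ of a single pair $(W_i,V_i)$, with functions $a(W_i)$ and $b(V_i)$, such that

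$$E[a]=E[b]=1,\qquad a\,E[b\mid W_i]=0,\qquad b\,E[a\mid V_i]=0. \tag{2}$$

With rows indexing $W_i$ and columns indexing $V_i$, a positive solution is

$$p=\frac1{11}\begin{pmatrix}2&1&1\\1&1&1\\1&2&1\end{pmatrix},\qquad a=(11,-11,0),\qquad b=(0,11,-11). \tag{3}$$

A positive binary solution of all but the last equation in (2) is

$$p=\frac15\begin{pmatrix}1&1\\2&1\end{pmatrix},\qquad a=(5/2,\,0),\qquad b=(5,-5). \tag{4}$$

**Lemma 3:** Fix $T$, a real function $\varphi$ on the subsets of $S(T)$, and a solution of (2). Let $p_i=p$ for $i\in S(T)$. On the other paths let $W_i$ and $V_i$ be independent and uniform on $\{-1,1\}$. Put

$$f=\prod_{W_i\in T}W_i\prod_{i\in S(T)}a(W_i),$$

$$g=\prod_{V_i\in T}V_i\sum_{J\subseteq S(T)}\varphi(J)\prod_{i\in J}\big(1-b(V_i)\big)\prod_{i\in S(T)\setminus J}b(V_i).$$

If $Z\not\supseteq T$, then $\operatorname{Cov}(f,g\mid z)=0$. If $Z\supseteq T$, let $C$ and $D$ be the sets of paths in $S(T)$ that $Z$ blocks once and twice. Then

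$$\operatorname{Cov}(f,g\mid z)=\pm\sum_{K\subseteq D}\lambda_K(z)\,\big[\varphi(K\cup C\cup S(Z))-\varphi(K\cup C)\big], \tag{5}$$

where

$$\lambda_K(z)=\prod_{i\in C}E[a(W_i)\mid z]\;\prod_{i\in K}a(w_i)\big(1-b(v_i)\big)\prod_{i\in D\setminus K}a(w_i)b(v_i).$$

The last equation in (2) is needed only if $Z$ contains $V_i$ without $W_i$ for some $i\in S(T)$.

Proof. A member of $T\setminus Z$ is a uniform sign independent of all other covariates, and it is a factor of exactly one of $f$ and $g$. If there is such a member, both $E[fg\mid z]$ and $E[f\mid z]E[g\mid z]$ vanish.

Otherwise the members of $T$ contribute a fixed sign. Apply Lemma 1 to the term of $g$ indexed by $J$. A path $i\in S(T)$ contributes the expectation of $a(1-b)$ if $i\in J$, and that of $ab$ if $i\notin J$. By (2), these expectations are as follows.

| Distribution of the pair | $a(1-b)$ | $ab$ |
|---|---|---|
| $p$ | 1 | 0 |
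| $p^*$ | 0 | 1 |
| $q_i^z$, $i\in C$ | $E[a(W_i)\mid z]$ | 0 |
| $q_i^z$, $i\in D$ | $a(w_i)(1-b(v_i))$ | $a(w_i)b(v_i)$ |

So only sets $J=K\cup C\cup S(Z)$ with $K\subseteq D$ contribute to the first term of Lemma 1, and only sets $J=K\cup C$ contribute to the second. In both cases the coefficient of $\varphi(J)$ is $\lambda_K(z)$. Q.E.D.

Call a list of positive distributions $p_1,\dots,p_k$ together with functions $f,g$ a *component*.

**Lemma 4:** If $\mathcal F\nvdash T$, there is a component in which $\operatorname{Cov}(f,g\mid Z)$ vanishes identically for every $Z\in\mathcal F$, while $\operatorname{Cov}(f,g\mid T)=\pm1$. Its covariates have at most three values. They can be binary if no member of $\mathcal F$ contains a $V_i$ without $W_i$.

Proof. Apply Lemma 3 with (3), or with (4) in the binary case. Let $\varphi$ be the indicator of the positions reachable from $S(T)$. For $Z\in\mathcal F$ with $Z\supseteq T$, the two positions in each bracket of (5) are equal or one move apart, so every bracket vanishes. For $Z=T$, the right side of (5) is $\pm[\varphi(S(T))-\varphi(\emptyset)]=\pm1$. Q.E.D.

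The next lemma lists the dependencies that we must supply to obtain a faithful model.

**Lemma 5:** Suppose two vertices $A,B$ of $G_k$ are d-connected given a set $R$. Then, after exchanging $A$ and $B$ if necessary, one of the following holds.

(I) Some d-connecting path contains none of the paths $X\leftarrow W_j\to V_j\to Y$ in full.

(II) For some $i\ne j$ we have $A=W_i$, both $V_i$ and $X$ are in $R$, and neither $W_j$ nor $V_j$ is in $R$. Moreover, either $B=Y$, or $Y\in R$ and $B$ is a covariate on a third path $l$, with $V_l\notin R$.

Proof. Take a shortest d-connecting path, and suppose it contains $X\leftarrow W_j\to V_j\to Y$, with $A$ on the side of $X$. Then $W_j,V_j\notin R$. Replacing this segment by $X\to Y$ gives a shorter path, which must be blocked. The status of $Y$ has not changed, so $X$ is an inner vertex and belongs to $R$. Hence $A$ is a covariate on a path $i\ne j$.

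If $B\ne Y$, then $Y$ is a collider with no descendant but itself, so $Y\in R$. In that case $B$ is a covariate on a path $l\neq j$, with $V_l\notin R$. Also $l\ne i$, since otherwise $A$ and $B$ would be adjacent.

Finally, go from $A$ to $Y$ along path $i$, avoiding $X$, and continue as before. This path is also shorter, so it is blocked. That requires $A=W_i$ and $V_i\in R$. Q.E.D.

**Proof of Theorem 2.** Necessity in (i) and (ii) follows from (1) and Lemma 2.

For necessity in (iii), Lemma 1 shows that every set satisfying the path condition belongs to $\mathcal F$. Suppose the law is observable with a set $Z$ that blocks path $i$ twice and leaves path $j$ open. Then $P(y\mid x,z)=P_x(y\mid z)$, and the right side does not depend on $w_i$. So $Y$ and $W_i$ are independent given $\{X\}\cup(Z\setminus\{W_i\})$. But $W_i\to X\leftarrow W_j\to V_j\to Y$ d-connects them given this set, contrary to Faithfulness.

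Next, every family of the kind described in (iii) is closed. Let $S(T)\ne\emptyset$. A premise that can change the position blocks no path twice, so its only move joins $S(T)$ to $S(T)\setminus S(Z)$. The game can therefore be won only if some premise $Z\supseteq T$ has $S(Z)=S(T)$. Since $Z$ blocks no path twice, $Z=T$.

It remains to construct models for a closed family $\mathcal F$. Each covariate will be a tuple, with coordinates drawn from the following independent sources.

1. *Base coordinates.* Let $G^\circ$ have the edges $X\to Y$, $X\leftarrow W_i'\to V_i'$ and $W_i''\to V_i''\to Y$. Take a positive binary model on $G^\circ$ with free parameters $\theta$. Write $e^\circ(w')$ and $\mu_x^\circ(v'')$ for its conditional probabilities of $X=1$ and $Y=1$. Both $W_i'$ and $W_i''$ are coordinates of $W_i$, and likewise for $V_i$.

2. *Separating components.* For each $T\notin\mathcal F$, take the component of Lemma 4.

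3. *Auxiliary components.* For each ordered pair $(i,j)$ and each ordered triple $(i,j,l)$ of distinct paths, take a component whose covariates are uniform signs. On path $i$ the two signs are independent, and on every other path they have correlation $1/2$. Let $f=W_iW_j$. Let $g=V_iV_j$ for a pair and $g=V_iV_jV_l$ for a triple.

Let $c$ index the separating and auxiliary components, and evaluate $f_c,g_c$ on the coordinates of component $c$. Define

$$P(X=1\mid w)=e^\circ+\sum_c\alpha_cf_c,$$

$$P(Y=1\mid x,v)=\mu_x^\circ+\sum_{c\ \text{separating}}\beta_cg_c+(1-x)\sum_{c\ \text{auxiliary}}\beta_cg_c .$$

These equations give a positive model on $G_k$ for all $(\theta,\alpha,\beta)$ in a nonempty open set $\Omega$, which includes all points with $\alpha=\beta=0$.

Given any set $Z$ of covariates, the components, the primed coordinates and the doubly primed coordinates remain independent of one another. So the covariance in (1) is, up to sign,

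$$\sum_{c\ \text{separating}}\alpha_c\beta_c\operatorname{Cov}(f_c,g_c\mid z)+(1-x)\sum_{c\ \text{auxiliary}}\alpha_c\beta_c\operatorname{Cov}(f_c,g_c\mid z).$$

The first sum vanishes for $Z\in\mathcal F$. An auxiliary covariance vanishes unless $Z$ contains both $W_i$ and $V_i$, by the argument about independent signs in Lemma 3. It also vanishes if $S(Z)=\emptyset$. Throughout $\Omega$, then, the law is observable at 1 with every member of $\mathcal F$. In case (iii) it is observable at 0 with every member as well. In case (i) we obtain the same conclusion by omitting the auxiliary components.

We must now make finitely many statements false. These are observability at 1 with each $T\notin\mathcal F$ and, in cases (ii) and (iii), the conditional independence of each pair of vertices given each set that leaves them d-connected. Each statement is equivalent to the vanishing of certain polynomials in $(\theta,\alpha,\beta)$. A nonzero polynomial vanishes only on a null set, so it suffices to make each statement false at some point of $\Omega$.

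For $T\notin\mathcal F$, let only the coefficients of its separating component be nonzero.

For a d-connection of type (I), set $\alpha=\beta=0$. Copy the d-connecting path into $G^\circ$, using primed vertices on a segment attached to $X$ and doubly primed vertices otherwise. The copy is d-connecting given all the base coordinates of $R$. Meek (1995) proved that for any directed acyclic graph with finite state spaces of at least two values, almost all parameter values give a faithful distribution. Choose such a $\theta$. Then a coordinate of $A$ and a coordinate of $B$ are dependent given $R$, and so are $A$ and $B$.

For type (II), set $e^\circ=\mu_x^\circ=1/2$. Let only the coefficients $\alpha,\beta$ of the auxiliary component for $(i,j)$ or $(i,j,l)$ be nonzero, according as $B=Y$ or not. All other coordinates are then independent of this component and of $X,Y$, and can be ignored. Let $M$ be the set of covariates in $R\cup\{A,B\}$. Since $M$ avoids path $j$, we have $E[f\mid M]=E[g\mid M]=0$. Hence

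$$P(X=0\mid M)=\tfrac12,\qquad P(X=0,Y=1\mid M)=\tfrac14-\alpha\beta\,E[fg\mid M].$$

If $B=Y$, then $E[fg\mid M]=W_iV_i/2$. So $Y$ depends on $A=W_i$ in the strata of $R$ with $X=0$.

Otherwise $E[fg\mid M]$ is $AV_iB/2$ when $B=V_l$, and $AV_iB/4$ when $B=W_l$. Given the covariates in $R$, the variables $A$ and $B$ are independent. Conditioning further on $X=0$ and $Y=1$ multiplies their joint distribution by a factor proportional to $1/4-\kappa AB$, with $\kappa\ne0$. This factor is not a function of $A$ times a function of $B$, so $A$ and $B$ are dependent given $R$. Q.E.D.

**Proof of Theorem 1.** By (1) and Lemma 2, (a) implies (b) and (c).

If (a) fails, take the component of Lemma 4 and set $P(X=1\mid w)=1/2+\varepsilon f(w)$ and $P(Y=1\mid x,v)=1/2+\varepsilon g(v)$ for small $\varepsilon>0$. This is a counterexample to (b) with the stated numbers of values. The family of sets with which its law is observable is closed, contains $\mathcal F$ and omits $T$. Applying Theorem 2(ii) to that family gives a counterexample to (c). Q.E.D.

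**Proof of Theorem 5.** If $S(T)=\emptyset$, apply Lemma 1. If $Z\supseteq T$ and $S(Z)=S(T)$, each $q_i^t$ is a mixture of the $q_i^z$ with $z$ of positive probability. By Lemma 1, $\operatorname{Cov}(f,g\mid t)$ is then an average of values of $\operatorname{Cov}(f,g\mid z)$. This proves sufficiency.

Suppose neither condition holds. Let $p$ make $W_i=V_i$ a uniform binary variable, with $a=(2,0)$ and $b=(0,2)$. This satisfies (2). Apply Lemma 3 with $\varphi(J)=\mathbf 1[J\ne\emptyset]$. Since $ab=0$ with probability one, only $K=D$ contributes to (5).

For $Z\in\mathcal F$ with $Z\supseteq T$, the set $D\cup C=S(T)\setminus S(Z)$ is nonempty, so the remaining bracket vanishes. For $Z=T$ it equals 1. Defining $X$ and $Y$ as in the proof of Theorem 1 gives a model in which the law is observable with every member of $\mathcal F$ but not with $T$. Q.E.D.
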